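# Independence Rules and Perfect Maps for Algebraic Conditional Plausibility Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Algebraic conditional plausibility measures are shown to obey rules of conditional independence that do not follow from the semi-graphoid properties. One such rule has four variables, and the set of all valid rules is $\Pi^0_1$-complete. The same argument excludes an effective axiomatization of independence for ranking functions, possibility measures, and sets of probability measures. For Bayesian networks, the completeness of d-separation is strengthened to the existence of perfect maps, under a necessary and sufficient condition. With $n$ nodes, $O(n^2)$ values per variable suffice. Three suffice for ranking functions, while $\Omega(\log n)$ are needed for possibility measures with min-based conditioning.

## 1 INTRODUCTION

Halpern [2000, 2001] isolated a few algebraic laws that let Bayesian networks be used with many representations of uncertainty. His main theorem [2000, Theorem 4.5] says that the measures obeying these laws, the *algebraic conditional plausibility measures*, have the four semi-graphoid properties. Its companion [2000, Theorem 5.6] says that, in a rich family of such measures, each independence not given by d-separation fails in some measure compatible with the network. Wilson [1994] and Hannula [2024] derive the semi-graphoid properties in other general frameworks.

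I consider two questions. Do the algebraic laws force more than these four properties? Can a single measure display all the dependencies of a network at once? Answers are known for particular representations. Studený [1993] showed that independence has no finite axiomatization for probability, database relations, or ranking functions. The implication problem is undecidable for relations [Herrmann 1995] and for probability [Kühne and Yashfe 2022; Li 2023]. Such results do not transfer automatically, since the valid rules differ from one representation to another [Studený 1993]. For probability, the second question has a positive answer [Geiger and Pearl 1988], even with binary variables [Meek 1995].

My first result adds to the conclusion of Halpern's theorem a fifth property, a form of intersection, which the other four do not imply (Theorem 4.3). I then show that this process never ends: every effective proof system that is sound for probability, or for any of Halpern's other algebraic examples, misses a rule that holds for *all* algebraic measures (Theorem 4.5). I also make a correction. One of the four original properties, weak union, needs the assumption that the measure is standard. Halpern's examples all satisfy that assumption.

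My second result characterizes the families of standard algebraic measures in which every dag is a perfect map (Theorem 5.3). The construction has at most $\binom{n+2}{2}$ values per variable, and its dependencies come entirely from which combinations of values are possible. Meek's theorem does not generalize: for some representations, no constant number of values is enough (Theorem 5.5).

Section 2 recalls conditional plausibility, and Section 3 draws some consequences of the algebraic laws. Section 4 treats rules of independence and Section 5 treats Bayesian networks. Section 6 lists what remains open.

## 2 CONDITIONAL PLAUSIBILITY

The definitions are Halpern's. A *conditional plausibility space* (*cps*) is a tuple $(W,\mathcal F,\mathcal F',\mathrm{Pl})$. Here $\mathcal F$ is an algebra of subsets of $W$, and $\mathcal F'$ is a nonempty subset of $\mathcal F$ closed under supersets in $\mathcal F$. The function $\mathrm{Pl}$ maps $\mathcal F\times\mathcal F'$ to a partially ordered set $D$ with least element $\bot$ and greatest element $\top$, subject to:

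CPl1. $\mathrm{Pl}(\emptyset|V)=\bot$.

CPl2. $\mathrm{Pl}(W|V)=\top$.

CPl3. $\mathrm{Pl}(U|V)\le\mathrm{Pl}(U'|V)$ whenever $U\subseteq U'$.

CPl4. $\mathrm{Pl}(U|V)=\mathrm{Pl}(U\cap V|V)$.

I write $\mathrm{Pl}(U)$ for $\mathrm{Pl}(U|W)$. I assume $\bot\ne\top$, since otherwise every independence statement is true. A cps is *acceptable* if $\mathrm{Pl}(U|V)\neq\bot$ implies $U\cap V\in\mathcal F'$. It is *standard* if $\mathcal F'=\{U:\mathrm{Pl}(U)\ne\bot\}$.

Besides ordinary conditional probability, the following standard cps's will be used.

**Ranking functions:** Worlds have ranks in $\mathbb N\cup\{\infty\}$, $\kappa(U)$ is the least rank in $U$, and $\kappa(W)=0$. Conditioning is given by $\kappa(U|V)=\kappa(U\cap V)-\kappa(V)$. Lower ranks are more plausible.

**Possibility measures:** Worlds have values in $[0,1]$, $\mathrm{Poss}(U)$ is their supremum over $U$, and $\mathrm{Poss}(W)=1$. *Product-based* conditioning divides $\mathrm{Poss}(U\cap V)$ by $\mathrm{Poss}(V)$. *Min-based* conditioning gives $\mathrm{Poss}(U\cap V)$ if this is less than $\mathrm{Poss}(V)$, and 1 otherwise. When only the values 0 and 1 are used, the two coincide, and I call the cps *crisp*.

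**Sets of probabilities:** Halpern's measure $\mathrm{Pl}_{\mathcal P}$ records $\mu(U|V)$ as a function of $\mu\in\mathcal P$. I need only the fact that it reduces to conditional probability when $\mathcal P$ is a singleton.

## 3 ALGEBRAIC CONDITIONAL PLAUSIBILITY MEASURES

An acceptable cps is *algebraic* if $D$ carries binary operations $\oplus$ and $\otimes$ with the following properties.

Alg1. $\mathrm{Pl}(U\cup U'|V)=\mathrm{Pl}(U|V)\oplus\mathrm{Pl}(U'|V)$ for disjoint $U,U'$ and $V\in\mathcal F'$.

Alg2. $\mathrm{Pl}(U\cap V|V')=\mathrm{Pl}(U|V\cap V')\otimes\mathrm{Pl}(V|V')$ for $V\cap V'\in\mathcal F'$.

Let $Dom(\oplus)$ and $Dom(\otimes)$ be the sets of pairs to which the operations are applied in Alg1 and Alg2.

Alg3. $a\otimes(b\oplus b')=(a\otimes b)\oplus(a\otimes b')$, provided that each operation here is applied to a pair in its $Dom$.

Alg4. If $(a,c),(b,c)\in Dom(\otimes)$, $c\ne\bot$, and $a\otimes c\le b\otimes c$, then $a\le b$.

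The examples of Section 2 are algebraic [Halpern 2000, Proposition 3.1]. From now on, all cps's are algebraic.

Fix a finite set $\mathcal X$ of measurable random variables with finite ranges. For $\mathbf X\subseteq\mathcal X$, I identify a joint value $\mathbf x$ with the event $\mathbf X=\mathbf x$. An *$\mathbf X$-event* is a union of such events. A *configuration* is a joint value of all of $\mathcal X$. The *support* $S$ is the set of configurations that belong to $\mathcal F'$.

**Lemma 3.1:** *Let $U,U',V$ be $\mathcal X$-events with $V\in\mathcal F'$.*

*(a) If $\mathrm{Pl}(U'|V)=\bot$, then $\mathrm{Pl}(U\cup U'|V)=\mathrm{Pl}(U|V)$.*

*(b) Some configuration $w$ has $\mathrm{Pl}(w|V)\neq\bot$, and every such $w$ is a member of $S$ contained in $V$. Hence an $\mathcal X$-event is in $\mathcal F'$ iff it contains a member of $S$.*

*(c) If $U\cap V$ and $U'\cap V$ contain the same members of $S$, then $\mathrm{Pl}(U|V)=\mathrm{Pl}(U'|V)$.*

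**Proof:** For (a), CPl3 lets us replace $U'$ by $U'-U$. Then $\mathrm{Pl}(U\cup U'|V)=\mathrm{Pl}(U|V)\oplus\bot=\mathrm{Pl}(U\cup\emptyset|V)$.

For (b), the configurations cover $W$, so by (a) and CPl2 one of them has $\mathrm{Pl}(w|V)\ne\bot$. Any such $w$ meets $V$, by CPl1 and CPl4. It is therefore contained in $V$, and it is in $S$ by acceptability.

For (c), parts (a) and (b) let us delete from $U$ and $U'$ all configurations other than the members of $S$ inside $V$. ∎

The next lemma is the only place where distributivity is used.

**Lemma 3.2:** *Let $V\in\mathcal F'$ be the disjoint union of $\mathcal X$-events $V_1,\dots,V_m$, and let $U$ be an $\mathcal X$-event. If $\mathrm{Pl}(U|V_i)=d$ for every $V_i\in\mathcal F'$, then $\mathrm{Pl}(U|V)=d$.*

**Proof:** By induction it suffices to treat $m=2$. By Lemma 3.1(b), we may assume $V_1\in\mathcal F'$. Applying Alg2 with both conditioning sets equal to $V_1$ gives $(d,\top)\in Dom(\otimes)$ and $d\otimes\top=d$. Put $p_i=\mathrm{Pl}(V_i|V)$, so that $p_1\oplus p_2=\top$.

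If $V_2\notin\mathcal F'$, then Lemma 3.1 gives $p_1=\top$ and $\mathrm{Pl}(U|V)=\mathrm{Pl}(U\cap V_1|V)=d\otimes\top=d$. Otherwise,
$$\mathrm{Pl}(U|V)=(d\otimes p_1)\oplus(d\otimes p_2)=d\otimes(p_1\oplus p_2)=d.$$
Every pair here comes from an instance of Alg1 or Alg2, so Alg3 applies. ∎

**Lemma 3.3:** *In a standard cps, $U\cap V\in\mathcal F'$ implies $\mathrm{Pl}(U|V)\ne\bot$.*

**Proof:** Otherwise $\mathrm{Pl}(U\cap V)=\mathrm{Pl}(U|V)\otimes\mathrm{Pl}(V)=\mathrm{Pl}(\emptyset|V)\otimes\mathrm{Pl}(V)=\mathrm{Pl}(\emptyset)=\bot$. ∎

## 4 INDEPENDENCE

**Definition 4.1:** For pairwise disjoint $\mathbf X,\mathbf Y,\mathbf Z\subseteq\mathcal X$, the statement $I(\mathbf X,\mathbf Y|\mathbf Z)$ holds if, for all values $\mathbf x,\mathbf y,\mathbf z$,

- $\mathrm{Pl}(\mathbf x|\mathbf y\cap\mathbf z)=\mathrm{Pl}(\mathbf x|\mathbf z)$ whenever $\mathbf y\cap\mathbf z\in\mathcal F'$, and
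- $\mathrm{Pl}(\mathbf y|\mathbf x\cap\mathbf z)=\mathrm{Pl}(\mathbf y|\mathbf z)$ whenever $\mathbf x\cap\mathbf z\in\mathcal F'$. ∎

This is Halpern's definition. It helps to restate it in terms of functions on the support. Let $\mathrm{Pl}[U|\mathbf Z]$ be the function taking $w\in S$ to $\mathrm{Pl}(U|\mathbf z)$, where $\mathbf z$ is the value of $\mathbf Z$ in $w$. By Lemma 3.1(b), the first clause says that $\mathrm{Pl}[\mathbf x|\mathbf Y\cup\mathbf Z]=\mathrm{Pl}[\mathbf x|\mathbf Z]$, and the second is similar.

A function $K$ on $S$ is *determined by* a set of variables, or of other functions on $S$, if members of $S$ that agree on that set agree on $K$. Lemma 3.2 yields:
$$\text{if }\mathrm{Pl}[U|\mathbf Y\cup\mathbf Z]\text{ is determined by }\mathbf Z,\text{ then it equals }\mathrm{Pl}[U|\mathbf Z].\tag{1}$$

**Lemma 4.2:** *Suppose that $I(\mathbf X,\mathbf Y|\mathbf Z)$. Let $U,U'$ be $\mathbf X$-events and let $V$ be a $\mathbf Y$-event.*

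*(a) If $V\cap\mathbf z\in\mathcal F'$, then $\mathrm{Pl}(U|V\cap\mathbf z)=\mathrm{Pl}(U|\mathbf z)$.*

*(b) A function on $S$ that is determined by $\mathbf X\cup\mathbf Z$ and by $\mathbf Y\cup\mathbf Z$ is determined by $\mathbf Z$.*

*(c) If the cps is standard and $U'\cap V\cap\mathbf z\in\mathcal F'$, then $\mathrm{Pl}(U|U'\cap V\cap\mathbf z)=\mathrm{Pl}(U|U'\cap\mathbf z)$.*

**Proof:** Part (a) follows from Alg1 when $V$ is a single value $\mathbf y$, and then from Lemma 3.2 in general.

For (b), call the function $K$. Suppose that $w,w'\in S$ share the value $\mathbf z$ but $K(w)\ne K(w')$. Let $\mathbf y,\mathbf y'$ be their values of $\mathbf Y$. Since $\mathbf X\cup\mathbf Z$ determines $K$, there is an $\mathbf X$-event $U$ such that a member $v$ of $S$ inside $\mathbf z$ lies in $U$ iff $K(v)=K(w)$. Since $\mathbf Y\cup\mathbf Z$ determines $K$, Lemma 3.1(c) gives $\mathrm{Pl}(U|\mathbf y\cap\mathbf z)=\top$ and $\mathrm{Pl}(U|\mathbf y'\cap\mathbf z)=\bot$. This contradicts (a).

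For (c), put $c=\mathrm{Pl}(U'|V\cap\mathbf z)=\mathrm{Pl}(U'|\mathbf z)$. By Lemma 3.3, $c\neq\bot$. Alg2 and (a) give
$$\mathrm{Pl}(U|U'\cap V\cap\mathbf z)\otimes c=\mathrm{Pl}(U\cap U'|V\cap\mathbf z)=\mathrm{Pl}(U\cap U'|\mathbf z)=\mathrm{Pl}(U|U'\cap\mathbf z)\otimes c.$$
Now apply Alg4 in both directions. ∎

Here are the four semi-graphoid properties, followed by a fifth. The sets of variables in each are pairwise disjoint.

CIRV1. $I(\mathbf X,\mathbf Y|\mathbf Z)$ implies $I(\mathbf Y,\mathbf X|\mathbf Z)$.

CIRV2. $I(\mathbf X,\mathbf Y\cup\mathbf Y'|\mathbf Z)$ implies $I(\mathbf X,\mathbf Y|\mathbf Z)$.

CIRV3. $I(\mathbf X,\mathbf Y\cup\mathbf Y'|\mathbf Z)$ implies $I(\mathbf X,\mathbf Y|\mathbf Y'\cup\mathbf Z)$.

CIRV4. $I(\mathbf X,\mathbf Y|\mathbf Z)$ and $I(\mathbf X,\mathbf Y'|\mathbf Y\cup\mathbf Z)$ imply $I(\mathbf X,\mathbf Y\cup\mathbf Y'|\mathbf Z)$.

CIRV5. $I(\mathbf X,\mathbf Y|\mathbf Y'\cup\mathbf Z)$, $I(\mathbf X,\mathbf Y'|\mathbf Y\cup\mathbf Z)$, $I(\mathbf Y,\mathbf Y'|\mathbf X\cup\mathbf Z)$, $I(\mathbf X,\mathbf Y|\mathbf Z'\cup\mathbf Z)$, and $I(\mathbf Y',\mathbf Z'|\mathbf Z)$ imply $I(\mathbf X,\mathbf Y\cup\mathbf Y'|\mathbf Z)$.

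For probability, CIRV5 is known even without its third premise, by way of information inequalities [Studený 2021; Boege 2025, Theorem 3.11]. Entropy is not available here. The proof below instead adapts the idea of the double Markov lemma [Csiszár and Körner 2011, Exercise 16.25].

**Theorem 4.3:** *CIRV1, CIRV2, CIRV4, and CIRV5 hold in every algebraic cps. CIRV3 holds in every standard algebraic cps, but not in every algebraic cps. CIRV5 does not follow from CIRV1–4.*

**Proof:** CIRV1 is built into the definition, and CIRV2 follows from Lemma 4.2(a).

For CIRV3, the premise and CIRV2 give $\mathrm{Pl}(\mathbf x|\mathbf y\cap\mathbf y'\cap\mathbf z)=\mathrm{Pl}(\mathbf x|\mathbf z)=\mathrm{Pl}(\mathbf x|\mathbf y'\cap\mathbf z)$. In a standard cps, Lemma 4.2(c) gives the other clause.

For CIRV4, the first clause follows by chaining two equalities. For the second, let $\mathbf x\cap\mathbf z\in\mathcal F'$. If $\mathbf x\cap\mathbf y\cap\mathbf z\in\mathcal F'$, then
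$$\mathrm{Pl}(\mathbf y\cap\mathbf y'|\mathbf x\cap\mathbf z)=\mathrm{Pl}(\mathbf y'|\mathbf x\cap\mathbf y\cap\mathbf z)\otimes\mathrm{Pl}(\mathbf y|\mathbf x\cap\mathbf z)=\mathrm{Pl}(\mathbf y'|\mathbf y\cap\mathbf z)\otimes\mathrm{Pl}(\mathbf y|\mathbf z)=\mathrm{Pl}(\mathbf y\cap\mathbf y'|\mathbf z).$$
Otherwise $\mathrm{Pl}(\mathbf y|\mathbf z)=\mathrm{Pl}(\mathbf y|\mathbf x\cap\mathbf z)=\bot$, and the two outer terms are both $\bot$.

For CIRV5, the first two premises show that
$$K:=\mathrm{Pl}[\mathbf x|\mathbf Y\cup\mathbf Y'\cup\mathbf Z]=\mathrm{Pl}[\mathbf x|\mathbf Y'\cup\mathbf Z]=\mathrm{Pl}[\mathbf x|\mathbf Y\cup\mathbf Z].$$
So $K$ is determined by $\mathbf Y\cup\mathbf Z$ and by $\mathbf Y'\cup\mathbf Z$. Apply Lemma 4.2(b) to the last three premises in turn. This shows that $K$ is determined by $\mathbf X\cup\mathbf Z$, then by $\mathbf Z'\cup\mathbf Z$, and finally by $\mathbf Z$. By (1), $\mathrm{Pl}[\mathbf x|\mathbf Y\cup\mathbf Z]=\mathrm{Pl}[\mathbf x|\mathbf Z]$. The set of premises is symmetric in $\mathbf X$ and $\mathbf Y$, so $I(\mathbf X,\mathbf Y|\mathbf Z)$ holds. CIRV4 and the second premise give the conclusion.

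To see that CIRV5 is new, take single variables $X,Y,Y',Z'$ and $\mathbf Z=\emptyset$. Consider the five premises, their mirror images, and the trivial statements whose first or second argument is empty. This collection omits the conclusion and is closed under CIRV1–3. A nontrivial use of CIRV4 would have to start from $I(Y',Z'|\emptyset)$ or its mirror image. It would then need a statement about $Y'$ given $Z'$, or about $Z'$ given $Y'$, and there is none.

Finally, let $W$ consist of five values of $(X,Y,Y')$, in the order
$$000,\quad 001,\quad 011,\quad 100,\quad 111.$$
For nonempty $V$, let $\mathrm{Pl}(U|V)$ be 1 if the first world of $V$ is in $U$, and 0 otherwise. This cps is algebraic, with $\oplus=\max$ and $\otimes=\min$. Given any possible value of $(Y,Y')$, the first world has $X=0$. Given either value of $X$, the first world has $(Y,Y')=(0,0)$. So $I(X,\{Y,Y'\}|\emptyset)$ holds. But $\mathrm{Pl}(Y=0|Y'=1)=1$ and $\mathrm{Pl}(Y=0|X=1\cap Y'=1)=0$, so CIRV3 fails. ∎

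The last example is a conditional probability that allows conditioning on null events. That CIRV3 can fail for such measures was observed by Cozman and Seidenfeld [2007].

How many further properties are there? A *rule* consists of finitely many independence statements as premises and one as conclusion. It is *valid* in a class of cps's if it holds for every choice of random variables on every member.

**Definition 4.4:** A class of algebraic cps's is *fair* if, for every $m$, it has a member with $W=\{0,1\}^m$, $\mathcal F=2^W$, and $\mathcal F'=2^W-\{\emptyset\}$ in which $\mathrm{Pl}(U|V)$ depends only on $|U\cap V|/|V|$. ∎

Every class mentioned in Section 2 is fair: give all worlds the same probability, rank, or possibility.

**Theorem 4.5:** *Let $\mathcal{PL}$ be a fair class.*

*(a) The set of rules valid in $\mathcal{PL}$ is $\Pi^0_1$-hard.*

*(b) Every recursively enumerable set of rules valid in $\mathcal{PL}$ omits a rule that is valid in all algebraic cps's.*

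*(c) If $\mathcal{PL}$ consists of all algebraic cps's, or of all standard ones, then its set of valid rules is $\Pi^0_1$-complete.*

The proof uses the word problem. An *instance* $\theta$ consists of finitely many equations $fg=h$, where $f,g,h$ are letters, together with a goal $s=t$ between letters. Call $\theta$ *true* if the equations imply the goal in every finite semigroup. The set of true instances is $\Pi^0_1$-complete [Gurevich 1966; Gurevich and Lewis 1984]. (Equations between arbitrary words reduce to this form by naming their prefixes.)

**Lemma 4.6:** *From $\theta$ one can compute a rule $\rho_\theta$ that is valid in all algebraic cps's if $\theta$ is true, and is valid in no fair class if $\theta$ is false.*

Encoding multiplication on a frame of three coordinates goes back to von Neumann, and is used by Herrmann [1995] and Li [2023]. Li [2022] uses copies of variables to keep probabilistic statements disjoint. The new difficulty is to force equalities between plausibility values using only the laws of Section 3.

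**Proof:** Add a letter $e$, and add the equations $eg=g$ and $ge=g$ for every letter $g$, including $e$. The *names* are $N_1,N_2,N_3$, and $g_{ij}$ for each letter $g$ and $1\le i<j\le3$.

I impose constraints of two kinds on a name $A$ and a set $\mathbf B$ of names. Read $\mathrm{dep}(A;\mathbf B)$ as "$A$ is a function of $\mathbf B$" and $\mathrm{ind}(A;\mathbf B)$ as "$A$ is independent of $\mathbf B$". The constraints are:

R1. $\mathrm{dep}(g_{ij};N_i,N_j)$, $\mathrm{dep}(N_j;N_i,g_{ij})$, and $\mathrm{ind}(N_i;g_{ij})$, for all $g$ and $i<j$.

R2. $\mathrm{dep}(N_i;N_j,e_{ij})$, $\mathrm{ind}(N_j;e_{ij})$, and $\mathrm{ind}(N_i;N_j)$, for $i<j$.

R3. $\mathrm{dep}(h_{13};g_{12},f_{23})$ and $\mathrm{ind}(N_1;g_{12},f_{23})$, for each equation $fg=h$.

The set $\mathcal X$ has three variables $A^1,A^2,A^3$ for each name $A$. Write $\mathbf B^1=\{B^1:B\in\mathbf B\}$. The premises of $\rho_\theta$ are:

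P1. $I(A^i,\mathcal X-\{A^i,A^j\}|A^j)$, for all $A$ and $i\ne j$.

P2. $I(A^2,A^3|\mathbf B^1)$, for each constraint $\mathrm{dep}(A;\mathbf B)$.

P3. $I(A^1,\mathbf B^1|\emptyset)$, for each constraint $\mathrm{ind}(A;\mathbf B)$.

The conclusion is $I(t_{12}^2,t_{12}^3|s_{12}^1)$.

Suppose first that $\theta$ is true and that the premises hold in an algebraic cps.

*Step 1: common parts.* For a name $A$, take the least equivalence relation on $S$ that relates any two configurations agreeing on at least one of $A^1,A^2,A^3$. Let $\hat A(w)$ be the class of $w$. (This is the common part of Gács and Körner [1973].) Each $A^i$ determines $\hat A$, and a function determined by each of the three is determined by $\hat A$. I claim that
$$\mathrm{Pl}[A^i=a\,|\,\mathcal X-\{A^i\}]\text{ is determined by }\hat A.\tag{2}$$
By P1, this function is determined by each of the other two copies $A^j,A^l$. By P1 and CIRV2, $I(A^j,A^l|A^i)$ holds. So Lemma 4.2(b) shows that the function is also determined by $A^i$, which proves (2).

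*Step 2: if $\mathrm{dep}(A;\mathbf B)$ is a constraint, then the functions $\hat B$, $B\in\mathbf B$, determine $\hat A$.* For each name $C$, index $i$, and value $\gamma$ of $\hat C$, choose a value $r_{C,i}(\gamma)$ such that $\mathrm{Pl}[C^i=r_{C,i}(\gamma)|\mathcal X-\{C^i\}]$ is not $\bot$ on the class $\gamma$. This is possible by (2) and Lemma 3.1(a).

Given $w\in S$, change its $C^i$ coordinate to $r_{C,i}(\hat C(w))$. By acceptability, the result is in $S$. No common part has changed, since each is determined by an untouched coordinate. Do this for every coordinate in turn. The result $w^*\in S$ has the same common parts as $w$, and each coordinate $C^i$ of $w^*$ equals $r_{C,i}(\hat C(w))$.

If $v,w\in S$ agree on $\hat B$ for all $B\in\mathbf B$, then $v^*$ and $w^*$ agree on $\mathbf B^1$. By P2 and Lemma 4.2(b), $\mathbf B^1$ determines $\hat A$. Hence $\hat A(v)=\hat A(v^*)=\hat A(w^*)=\hat A(w)$.

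*Step 3: if $\mathrm{ind}(N_i;\mathbf B)$ is a constraint, then every value of $\hat N_i$ appears in $S$ together with every joint value taken by the $\hat B$, $B\in\mathbf B$.* Regard each value of a common part $\hat A$ as an $A^1$-event. By P3, Lemma 4.2(a), and acceptability, it suffices to show that $\mathrm{Pl}(\alpha)\neq\bot$ for every value $\alpha$ of $\hat N_i$.

Choose $j\ne i$ and a value $\beta$ of $\hat N_j$ with $\mathrm{Pl}(\beta)\ne\bot$. Since $\mathrm{Pl}(\beta|\alpha)=\mathrm{Pl}(\beta)$, some $w\in S$ has both values. Let $\gamma$ be the value at $w$ of $\hat e_{ij}$ (or $\hat e_{ji}$, if $j<i$). By Step 2, a member of $S$ with value $\gamma$ has value $\alpha$ iff it has value $\beta$. So P3 and Lemma 3.1(c) give
$$\mathrm{Pl}(\alpha)=\mathrm{Pl}(\alpha|\gamma)=\mathrm{Pl}(\beta|\gamma)=\mathrm{Pl}(\beta)\ne\bot.$$

*Step 4: a finite semigroup.* Fix $w_0\in S$, and let $Q_i$ be the range of $\hat N_i$. Define
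$$[g]_{ij}=\{(\hat N_i(w),\hat N_j(w)):w\in S,\ \hat g_{ij}(w)=\hat g_{ij}(w_0)\}.$$
By Steps 2 and 3, R1 makes $[g]_{ij}$ a function from $Q_i$ to $Q_j$, and R2 makes $[e]_{ij}$ a bijection.

Consider an equation $fg=h$. By R3, each element of $Q_1$ appears in a member of $S$ that agrees with $w_0$ on $\hat g_{12}$ and $\hat f_{23}$, and hence on $\hat h_{13}$. So $[h]_{13}=[f]_{23}\circ[g]_{12}$.

Put $\phi(g)=[e]_{13}^{-1}\circ[g]_{13}$. The equations involving $e$ give
$$\phi(g)=[e]_{12}^{-1}\circ[g]_{12},\qquad \phi(f)=[e]_{13}^{-1}\circ[f]_{23}\circ[e]_{12}.$$
Therefore $\phi(f)\circ\phi(g)=\phi(h)$ for each equation $fg=h$. The maps from $Q_1$ to itself form a finite semigroup, and $\theta$ is true. It follows that $\phi(s)=\phi(t)$, that is, $[s]_{12}=[t]_{12}$.

*Step 5: the conclusion.* Let $w\in S$ agree with $w_0$ on $\hat s_{12}$. Since $[s]_{12}=[t]_{12}$, some $w'\in S$ agrees with $w$ on $\hat N_1,\hat N_2$ and with $w_0$ on $\hat t_{12}$. By $\mathrm{dep}(t_{12};N_1,N_2)$, we get $\hat t_{12}(w)=\hat t_{12}(w_0)$. As $w_0$ was arbitrary, $\hat t_{12}$ is determined by $\hat s_{12}$, and so by $s_{12}^1$.

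By (2), the function $\mathrm{Pl}[t_{12}^2=a|\mathcal X-\{t_{12}^2\}]$ is determined by $s_{12}^1$. By (1), it equals both $\mathrm{Pl}[t_{12}^2=a|s_{12}^1]$ and $\mathrm{Pl}[t_{12}^2=a|\{t_{12}^3,s_{12}^1\}]$. The same holds with the superscripts 2 and 3 exchanged. This is the conclusion of $\rho_\theta$.

Now suppose that $\theta$ fails in a finite semigroup. Adjoin an identity to interpret $e$, obtaining a monoid $M$. Let $L$ be the vector space over the two-element field with basis $M$, on which $M$ acts by left multiplication. On $W=L^3$, let $N_1,N_2,N_3$ be the coordinates, let $g_{ij}=N_j+gN_i$, and let all three copies of each name be equal.

Under the uniform probability, R1–3 hold in their intended readings. Indeed, $(N_i,g_{ij})$ and $(N_j,e_{ij})$ are bijective images of $(N_i,N_j)$, the triple $(N_1,g_{12},f_{23})$ is a bijective image of $(N_1,N_2,N_3)$, and $h_{13}=f_{23}+f\,g_{12}$ whenever $fg=h$. So P1–3 hold for the uniform probability. They assert equalities between ratios $|U\cap V|/|V|$, so they also hold in the cps supplied by Definition 4.4.

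If the conclusion held there, Lemma 4.2(b) would make $t_{12}$ a function of $s_{12}$. But $s_{12}$ vanishes at both $(0,0,0)$ and $(e,s,0)$, while $t_{12}$ takes the values $0$ and $s+t\ne0$. ∎

**Proof of Theorem 4.5:** Part (a) is immediate from Lemma 4.6.

For (b), let $R$ be the given set of rules. Then $\{\theta:\rho_\theta\in R\}$ is a recursively enumerable set of true instances. It must omit some true $\theta$, and $\rho_\theta$ is the required rule.

For (c), suppose that a rule fails in an algebraic cps. Restrict the cps to the finite algebra generated by the variables of the rule, taking its atoms as worlds. Restrict $D$ to the finitely many values still used. Keep $\oplus$ and $\otimes$ on their new $Dom$ sets, and give them the value $\bot$ elsewhere. This preserves Alg1–4, acceptability, standardness if present, and the failure of the rule. So the invalid rules can be enumerated by searching through finite structures. ∎

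## 5 BAYESIAN NETWORKS

In this section all cps's are standard. Let $G$ be a dag whose nodes are the $n$ variables in $\mathcal X$. It is *compatible* with $\mathrm{Pl}$ if each node is independent of its other nondescendants given its parents.

A *collider* on a path is a node at which both path edges point inward. A path is *active* given $\mathbf Z$ if each collider has a descendant in $\mathbf Z$ (possibly itself) and no other node of the path is in $\mathbf Z$. The set $\mathbf Z$ *d-separates* $\mathbf X$ from $\mathbf Y$ if no active path joins them.

Whenever CIRV1–4 hold, d-separation in a compatible dag implies independence [Geiger, Verma, and Pearl 1990]. By Theorem 4.3, this covers all standard algebraic cps's. If the converse also holds, so that the independencies are exactly the d-separations, then $G$ is a *perfect map*. By CIRV2, the converse need only be checked for single nodes $X$ and $Y$.

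**Definition 5.1:** A class $\mathcal{PL}$ *has coins* if, for every $m$, some member carries binary variables $C_1,\dots,C_m$ such that each $C_i$ is independent of the set of all the others, and neither value of $C_i$ has plausibility $\bot$. ∎

Every fair class of standard cps's has coins. Halpern [2000] works with the class of algebraic cps's in which $\mathrm{Pl}(U|V)=g(\mathrm{Pl}(U\cap V),\mathrm{Pl}(V))$ for a fixed $g$. If such a class is nonempty, then $g(\bot,\top)=\bot$ and $g(\top,\top)=\top$. So, taken over all finite $W$, it contains the crisp cps's and has coins, whether or not it is rich in his sense.

I first put active paths in a convenient form. Given $\mathbf Z$, let $\mathrm{An}(v)$ be the set of nodes $s\notin\mathbf Z$ from which a directed path, possibly of length 0, leads to $v$ without meeting $\mathbf Z$ before $v$.

**Lemma 5.2:** *If $\mathbf Z$ does not d-separate $X$ from $Y$, then there are distinct nodes $X=u_0,u_1,\dots,u_{k+1}=Y$, with $u_1,\dots,u_k\in\mathbf Z$, such that for $i<j$ the sets $\mathrm{An}(u_i)$ and $\mathrm{An}(u_j)$ meet iff $j=i+1$.*

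**Proof:** Take an active path. From its $i$th collider follow a directed path to $\mathbf Z$, and let $u_i$ be the first node of $\mathbf Z$ on it. The colliders cut the active path into segments, each consisting of two directed paths (possibly trivial) out of a common node outside $\mathbf Z$. So consecutive sets $\mathrm{An}(u_i)$ meet. Among all sequences from $X$ to $Y$ with this property and with interior terms in $\mathbf Z$, a shortest one is as required. ∎

Whenever I use this lemma, I fix $s_i\in\mathrm{An}(u_i)\cap\mathrm{An}(u_{i+1})$ for $0\le i\le k$. Then $s_i\in\mathrm{An}(u_l)$ iff $l\in\{i,i+1\}$.

**Theorem 5.3:** *For a class $\mathcal{PL}$ of standard algebraic cps's, the following are equivalent.*

*(a) $\mathcal{PL}$ has coins.*

*(b) Every dag is a perfect map for some variables on some member of $\mathcal{PL}$.*

*(c) The same holds with at most $\binom{n+2}2$ values per variable, where $n$ is the number of nodes.*

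*Moreover, the support in (c) can be taken to be a set $S_G$ depending only on $G$, such that $G$ is a perfect map for every compatible standard algebraic cps with support $S_G$.*

For probability, Geiger and Pearl [1988] obtain perfect maps from a product with one factor for each dependency, and there can be exponentially many of these. The construction here treats all dependencies together.

**Proof:** Introduce a Boolean unknown $c_v$ for each node $v$. A *report* is a formula of one of the forms
$$\mathit{true},\qquad c_u=0,\qquad c_u=1,\qquad c_u=c_{u'}\quad(u\neq u').$$
There are $1+2n+\binom n2=\binom{n+2}2$ reports, and they are the values of the variables. Given reports at the parents of $v$, a report is *permitted* at $v$ if, for some $b\in\{0,1\}$, it follows logically from those reports together with $c_v=b$. The report *true* is always permitted. Let $S_G$ be the set of configurations in which every report is permitted.

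The reports in a member of $S_G$ are jointly satisfiable. To see this, set each $c_v$ to a bit that permits the report at $v$, and use induction along $G$.

I begin with the last assertion of the theorem. Suppose that the support is $S_G$ and that $\mathbf Z$ does not d-separate $X$ from $Y$. Apply Lemma 5.2, and put
$$H=\{u_1,\dots,u_k\}\cup\bigcup_{l=0}^{k+1}\mathrm{An}(u_l),\qquad \sigma(v)=\{i:s_i\in\mathrm{An}(v)\}\quad(v\in H).$$
If $v\in\mathrm{An}(u_l)$, then $\sigma(v)\subseteq\sigma(u_l)\subseteq\{l-1,l\}$. For $b\in\{0,1\}$, define a configuration $w_b$ as follows:

- a node $v\in H$ with $\sigma(v)=\{i\}$ reports $c_{s_i}=b$;
- a node $v\in H$ with $\sigma(v)=\{i-1,i\}$ reports $c_{s_{i-1}}=c_{s_i}$;
- every other node reports *true*.

These reports are permitted. If $i\in\sigma(v)$, then either $v=s_i$ or $v$ has a parent $p\in H-\mathbf Z$ with $i\in\sigma(p)\subseteq\sigma(v)$. If some such parent has $\sigma(p)=\sigma(v)$, then $v$ repeats its report. Otherwise, for each $i\in\sigma(v)$, the formula $c_{s_i}=b$ is either $c_v=b$ or the report of a parent, and the report of $v$ follows. Thus $w_0,w_1\in S_G$.

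The configurations $w_0$ and $w_1$ have the same value $\mathbf z$ on $\mathbf Z$, and $\mathbf z$ asserts that $c_{s_0}=\dots=c_{s_k}$. The value $x$ of $X$ in $w_0$ asserts $c_{s_0}=0$. The value $y$ of $Y$ in $w_1$ asserts $c_{s_k}=1$. So $x\cap\mathbf z$ and $y\cap\mathbf z$ are in $\mathcal F'$, but $x\cap y\cap\mathbf z$ is not. Hence $\mathrm{Pl}(x|y\cap\mathbf z)=\bot$, while $\mathrm{Pl}(x|\mathbf z)\ne\bot$ by Lemma 3.3. Thus $I(X,Y|\mathbf Z)$ fails.

To prove that (a) implies (c), it remains to realize $S_G$. Give each node $v$ its own block $\mathbf C_v$ of coins, with at least $\binom{n+2}{2}$ joint values. The edgeless dag on the coins is compatible with $\mathrm{Pl}$, so any two disjoint sets of coins are independent. By acceptability and induction, every joint value of the coins is in $\mathcal F'$.

For each value $\mathbf p$ of the parents of $v$, choose a map $f_{v,\mathbf p}$ from the values of $\mathbf C_v$ onto the permitted reports. Define the variable $v$ recursively to be $f_{v,\mathbf p}(\mathbf C_v)$ when its parents have value $\mathbf p$. The support of these variables is exactly $S_G$.

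For compatibility, fix values $x$ of $v$, $\mathbf p$ of its parents, and $\mathbf y$ of its other nondescendants. Let $E$ be the $\mathbf C_v$-event $f_{v,\mathbf p}(\mathbf C_v)=x$. Then $x\cap\mathbf p=E\cap\mathbf p$, and $\mathbf p,\mathbf y$ are events of the remaining coins. Apply Lemma 4.2 to the coins. Whenever the left sides are defined, CPl4 and parts (a) and (c) give
$$\mathrm{Pl}(x|\mathbf y\cap\mathbf p)=\mathrm{Pl}(E)=\mathrm{Pl}(x|\mathbf p),\qquad \mathrm{Pl}(\mathbf y|x\cap\mathbf p)=\mathrm{Pl}(\mathbf y|E\cap\mathbf p)=\mathrm{Pl}(\mathbf y|\mathbf p).$$

Clearly (c) implies (b). Finally, apply (b) to $m$ disjoint edges $A_i\to B_i$. If $A_i$ were constant on the support, it would be independent of $B_i$, by Lemma 3.1(c) and (1). So $A_i$ has at least two values in $\mathcal F'$. Let $C_i$ be the indicator of one of them. By d-separation, Lemma 4.2(a), and standardness, $C_1,\dots,C_m$ satisfy Definition 5.1. ∎

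For probability, and hence for sets of probabilities, two values per variable suffice [Meek 1995]. Meek's proof uses the fact that a nonzero polynomial vanishes only on a null set. A counting argument takes its place for ranking functions.

**Theorem 5.4:** *Every dag is a perfect map for three-valued variables under some ranking function with finite ranks. The same holds for possibility measures with product-based conditioning.*

**Proof:** Let $W=\{0,1,2\}^n$. Call a node *unexplained* in a world if its value is nonzero and none of its parents has value 1. Let $\kappa(w)$ be the number of unexplained nodes.

The rank of an assignment to a set of nodes closed under parents is the number of unexplained nodes in that set, since all other nodes can be set to 0. With $v,x,\mathbf p,\mathbf y$ as in the previous proof, it follows that $\kappa(x\cap\mathbf y\cap\mathbf p)=\delta+\kappa(\mathbf y\cap\mathbf p)$, where $\delta$ depends only on $x$ and $\mathbf p$. Minimizing over $\mathbf y$ gives $\kappa(x\cap\mathbf p)=\delta+\kappa(\mathbf p)$. These two equations give both clauses of Definition 4.1, so $G$ is compatible with $\kappa$.

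Suppose that $\mathbf Z$ does not d-separate $X$ from $Y$, and apply Lemma 5.2. Let $\mathbf z$ give the value 2 to $u_1,\dots,u_k$ and 0 to the rest of $\mathbf Z$. Let $T$ consist of $u_1,\dots,u_k$ and any subset of $\{X,Y\}$. Let $E_T$ be the event that $\mathbf z$ holds and each node of $T\cap\{X,Y\}$ has value 1. I claim that $\kappa(E_T)=\lceil|T|/2\rceil$.

For the lower bound, take a world in $E_T$. From each $u\in T$, move backward through parents of value 1 until an unexplained node is reached. No node of $\mathbf Z$ has value 1, so the node reached either lies in $\mathrm{An}(u)$, or is $u$ itself and lies in $\mathbf Z$. Each node is therefore reached from at most two members of $T$.

For the upper bound, split $T$ into consecutive pairs $\{u_i,u_{i+1}\}$, with at most one node left over. For each pair, choose paths witnessing $s_i\in\mathrm{An}(u_i)\cap\mathrm{An}(u_{i+1})$. Give the value 1 to their nodes outside $\mathbf Z$ and to $T\cap\{X,Y\}$, use $\mathbf z$ on $\mathbf Z$, and use 0 elsewhere. Only the chosen $s_i$ and the leftover node can be unexplained. This proves the claim.

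Consequently,
$$\kappa(X=1|Y=1\cap\mathbf z)=\left\lceil\tfrac{k+2}2\right\rceil-\left\lceil\tfrac{k+1}2\right\rceil,\qquad \kappa(X=1|\mathbf z)=\left\lceil\tfrac{k+1}2\right\rceil-\left\lceil\tfrac k2\right\rceil.$$
One of these is 0 and the other is 1, so $I(X,Y|\mathbf Z)$ fails. For possibility measures, take $\mathrm{Poss}=2^{-\kappa}$. ∎

In general, however, the bound in Theorem 5.3 cannot be replaced by a constant.

**Theorem 5.5:** *For every $k\ge1$ there is a dag with $3\cdot2^k-2$ nodes, each with at most two parents, that is a perfect map for a crisp cps only if some variable has at least $k$ values. Two disjoint copies of this dag have the same property for possibility measures with min-based conditioning.*

**Proof:** Let $N=2^k-1$. The dag consists of the directed path
$$X_0\to Y_1\to X_1\to Y_2\to\cdots\to Y_N\to X_N$$
and nodes $T_1,\dots,T_N$, where $T_j$ has parents $X_{j-1}$ and $X_j$.

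Suppose that it is a perfect map for a crisp cps. Say that an assignment *occurs* if it extends to a member of $S$. Compatibility and CIRV2 give a gluing property. Take an occurring assignment to some nondescendants of $v$, including all its parents. If a value of $v$ occurs with those values of the parents, then it occurs with the whole assignment.

Form a layered directed graph with one layer for each of $X_0,Y_1,\dots,X_N$. Its vertices are the values that occur. Vertices in consecutive layers are joined if they occur together. By gluing, every directed path through all the layers occurs.

For $i<j$, a *fork* from a vertex $y$ in layer $Y_i$ to a vertex $y'$ in layer $Y_j$ is a pair $(\alpha,\beta)$ of directed paths from $y$ to $y'$ such that the $X_{j-1}$ vertex of $\beta$ is not reachable from the $X_i$ vertex of $\alpha$. A *witness* for a nonempty $J\subseteq\{1,\dots,N\}$ consists of a vertex in layer $Y_j$ for each $j\in J$, with a fork between each two consecutive ones.

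Every such $J$ has a witness. Let $\mathbf Z=\{Y_j,T_j:j\in J\}$. The path from $X_0$ to $X_N$ that uses $T_j$ for $j\in J$ and $Y_j$ otherwise is active. So there are $w,w'\in S$ with a common value $\mathbf z$ such that $\mathbf z$, $w(X_0)$, and $w'(X_N)$ do not occur together.

Let $i<j$ be consecutive in $J$, and suppose that $w'(X_{j-1})$ is reachable from $w(X_i)$. Follow $w$ up to $X_i$, then the connecting path, and then $w'$. The resulting path occurs. For each $l\in J$, it agrees with one of $w,w'$ on all of $X_{l-1},Y_l,X_l$. So the values that $\mathbf z$ gives to the $T_l$ can be glued on, contradicting the choice of $w,w'$. Thus $w$ and $w'$ supply the required forks.

Call a set $\Gamma$ of vertices *adequate* for $[a,b]$ if every $J$ with minimum $a$ and maximum $b$ has a witness lying entirely in $\Gamma$, forks included. I prove the following by induction on $r$.

*If $\Gamma$ is adequate for $[a,b]$ and $b-a+1=2^r-1$, then $\Gamma$ has at least $r$ vertices in some layer $Y_j$ with $a\le j\le b$.*

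This is clear for $r=1$. For $r>1$, take a fork $(\alpha,\beta)$ in $\Gamma$ witnessing $\{a,b\}$. Let $P$ be the set of vertices reachable from the $X_a$ vertex of $\alpha$. In each layer $Y_j$ with $a<j<b$, the vertex of $\alpha$ is in $\Gamma\cap P$ and the vertex of $\beta$ is in $\Gamma-P$.

Put $m=(a+b)/2$. Either $\Gamma-P$ is adequate for $[a+1,m]$, or $\Gamma\cap P$ is adequate for $[m,b-1]$. For suppose that $J_1$ and $J_2$, respectively, are counterexamples. Take a witness in $\Gamma$ for $\{a\}\cup J_1\cup J_2\cup\{b\}$, and consider its vertex in layer $Y_m$. If that vertex is in $P$, then so is every later vertex of the witness, contradicting the choice of $J_2$. If it is not in $P$, then no earlier vertex is, contradicting the choice of $J_1$.

Both intervals have $2^{r-1}-1$ elements. So one of $\Gamma-P$ and $\Gamma\cap P$ has at least $r-1$ vertices in some layer $Y_j$ with $a<j<b$, and the other has at least one there. This completes the induction. The set of all vertices is adequate for $[1,N]$, so some $Y_j$ has at least $k$ values.

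Now take two disjoint copies of the dag and min-based conditioning. The node sets of the copies are independent. Suppose that they have joint values $\mathbf x$ and $\mathbf y$ whose possibilities both lie strictly between 0 and 1. Then $\mathrm{Poss}(\mathbf x|\mathbf y)=\mathrm{Poss}(\mathbf x)<1$ forces
$$\mathrm{Poss}(\mathbf x)=\mathrm{Poss}(\mathbf x\cap\mathbf y)<\mathrm{Poss}(\mathbf y).$$
The reverse inequality follows by symmetry, a contradiction. So the measure is crisp on the events of one copy, and the first part applies to that copy. ∎

## 6 CONCLUSION

The algebraic laws of conditional plausibility imply more about independence than the semi-graphoid properties do, and more than any effective proof system can derive. Yet these further rules add nothing to what a single Bayesian network says. In any standard family with coins, one measure has exactly the independencies given by d-separation.

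Two quantitative questions remain. I do not know whether binary variables suffice for perfect maps of ranking functions. For crisp measures and for min-based possibility, the number of values needed lies between $\Omega(\log n)$ and $O(n^2)$, and I do not know its true order.

## References

Boege, T. (2025). On the Intersection and Composition properties of conditional independence. arXiv:2504.11978.

Cozman, F. G. and T. Seidenfeld (2007). Independence for full conditional measures, graphoids and Bayesian networks. Manuscript.

Csiszár, I. and J. Körner (2011). *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press.

Gács, P. and J. Körner (1973). Common information is far less than mutual information. *Problems of Control and Information Theory 2*.

Geiger, D. and J. Pearl (1988). On the logic of causal models. *Proc. UAI '88*.

Geiger, D., T. Verma, and J. Pearl (1990). Identifying independence in Bayesian networks. *Networks 20*.

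Gurevich, Y. (1966). The word problem for certain classes of semigroups. *Algebra i Logika 5*.

Gurevich, Y. and H. R. Lewis (1984). The word problem for cancellation semigroups with zero. *Journal of Symbolic Logic 49*.

Halpern, J. Y. (2000). Conditional plausibility measures and Bayesian networks. *Proc. UAI 2000*. arXiv:1407.7182.

Halpern, J. Y. (2001). Conditional plausibility measures and Bayesian networks. *Journal of Artificial Intelligence Research 14*.

Hannula, M. (2024). Conditional independence on semiring relations. *Proc. ICDT 2024*. arXiv:2310.01910.

Herrmann, C. (1995). On the undecidability of implications between embedded multivalued database dependencies. *Information and Computation 122*. Corrigendum in volume 204 (2006).

Kühne, L. and G. Yashfe (2022). On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

Li, C. T. (2022). The undecidability of conditional affine information inequalities and conditional independence implication with a binary constraint. *IEEE Transactions on Information Theory 68*.

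Li, C. T. (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory 69*. arXiv:2205.11461.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *Proc. UAI '95*. arXiv:1302.4973.

Studený, M. (1993). Formal properties of conditional independence in different calculi of AI. *Proc. ECSQARU '93*.

Studený, M. (2021). Conditional independence structures over four discrete random variables revisited: conditional Ingleton inequalities. *IEEE Transactions on Information Theory 67*.

Wilson, N. (1994). Generating graphoids from generalised conditional probability. *Proc. UAI '94*.
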